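# A Short Proof of Asynchronous Convergence for Fixed-Point Pricing under a Curvature Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the fixed-point pricing algorithm of Niu and Li, a provider charges each user the marginal cost of a shared resource, and each user replies with its best request from a compact interval. Their main theorem concerns twice continuously differentiable problems in which the minimum curvature of each concave utility exceeds the corresponding absolute row sum of the cost Hessian. Under this condition and without inertia, the iteration is a contraction. It converges to the optimal allocation, geometrically when run synchronously, and also when run asynchronously. We prove all of these statements from one chain of three inequalities, which applies to the optimal allocation just as it does to the users' requests. The proof uses only elementary calculus, and needs no inverse function, projection, fixed-point theorem or convexity of the cost. Under the same condition, the inequalities also give convergence for every inertia parameter in $(0,1]$.**

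***Index Terms*—Resource sharing, coupled cost, pricing, contraction, asynchronous convergence, elementary proof.**

## I. Introduction

Many resource allocation problems ask for the maximum of a social welfare $\sum_i U_i(x_i)-C(x_1,\ldots,x_n)$, where only user $i$ knows the utility $U_i$ and only the provider knows the cost $C$. For example, a cloud provider that reserves bandwidth for several video channels pays a cost that depends on all their demands jointly. Niu and Li [1] proposed to solve such problems by alternating two steps: the provider quotes marginal costs as prices, and the users request whatever is best for them at those prices.

Their main theorem [1, Proposition 3] shows that this process is a contraction converging to the optimum, provided that the utilities are sufficiently curved relative to the cost. The proof writes each request as the projection of an inverse marginal utility and differentiates this inverse along a path. Three further results complete the argument: the contraction principle, a proposition that fixed points are optimal, and the asynchronous convergence theorem of Bertsekas and Tsitsiklis [2].

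In this paper, we give a proof that uses none of these tools. All we need to know about a request is the sign of marginal utility minus price. An optimal allocation obeys the same sign conditions, with its own marginal costs as prices. Hence the estimate that compares two requests also compares a request with the optimum, and there is no limit to construct or identify afterwards.

This has three benefits. *First*, we obtain the whole theorem, including the maximum-norm contraction and unbounded delays, by a short self-contained argument. *Second*, curvature is needed only on the feasible intervals, and the cost need not be convex. *Third*, the same curvature condition is seen to suffice for every inertia parameter $\gamma\in(0,1]$, whereas [1] examines this algorithm with $\gamma<1$ only by simulation.

Sec. II credits the ideas that we use, and Sec. III defines the problem and the algorithm. Sec. IV gives the proof and compares it with earlier arguments. Sec. V treats inertia and vector requests, and Sec. VI concludes.

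## II. Related Work

Contraction estimates for best responses are well known in game theory. The closest argument to ours is that of Chen, Jiang and Jasin [3, Appendix E.4], who order two best responses in an interval and use the signs of the derivatives there. Our basic estimate uses the same device. Bracale and Michailidis [4, Appendix A.1] derive a Lipschitz bound for best responses from first-order conditions and then apply Banach's theorem. Scutari *et al.* [5, Theorem 10] establish a block contraction and then invoke [2] for asynchronous convergence. These results concern Nash equilibria. For welfare problems, Scutari *et al.* [6, Proposition 1] show that a class of pricing maps is Lipschitz and that their fixed points are the stationary solutions.

Measuring progress against a solution already known to exist is also standard, and underlies the pseudo-contractions of [2]. Our limit superior argument for delays is a familiar way of condensing the nested-box argument in [2, Ch. 6]. See Feyzmahdavian and Johansson [7] for a recent analysis of such iterations. With inertia, the synchronous algorithm has the form of the generalized conditional gradient method that Bach [8] relates to mirror descent.

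We thus claim no new technique. Our contribution is to arrange these elementary ideas so that a single estimate carries the entire theorem of [1]. No result cited in this section is used in our proofs.

## III. The Sharing Problem and Fixed-Point Pricing

Let $X=\prod_{i=1}^n[a_i,b_i]$ with real numbers $a_i\le b_i$. The sharing problem is

$$\text{maximize}\quad W(x)=\sum_{i=1}^n U_i(x_i)-C(x)\quad\text{subject to}\quad x\in X. \tag{1}$$

Throughout, $U_i$ and $C$ are twice continuously differentiable and each $U_i$ is concave. The further assumptions of [1], that $C$ is convex and that $U_i$ and $C$ are increasing, will not be needed.

Write $c_i=\partial C/\partial x_i$ and $m_i=\min_{z\in[a_i,b_i]}|U_i''(z)|$. The *curvature condition* of [1] is

$$\sum_{j=1}^n|\partial_j c_i(x)|<m_i\qquad\text{for all } i \text{ and all } x\in X. \tag{2}$$

Taking the minimum in $m_i$ over a larger range would only strengthen this hypothesis. Under (2), we have $U_i''\le-m_i<0$ on $[a_i,b_i]$, and compactness gives

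$$\alpha:=\max_i\max_{x\in X}\frac1{m_i}\sum_{j=1}^n|\partial_j c_i(x)|<1 .$$

At each price $p\in\mathbb R$, user $i$ then has a unique best request

$$r_i(p)=\arg\max_{z\in[a_i,b_i]}\{U_i(z)-pz\}.$$

### A. Synchronous Execution

**Algorithm 1 (Pricing [1]):** Choose $\gamma\in(0,1]$ and $p^0\in\mathbb R^n$. For $t=0,1,\ldots$ and all $i$, set

$$x_i^t=r_i(p_i^t),\qquad p_i^{t+1}=(1-\gamma)p_i^t+\gamma c_i(x^t). \tag{3}$$

For $\gamma=1$, this reads $x^{t+1}=T(x^t)$, where $T:X\to X$ is given by

$$T_i(x)=r_i(c_i(x)).$$

This is the map that [1, Eq. (24)] expresses as the projection of $(U_i')^{-1}(c_i(x))$ onto $[a_i,b_i]$.

### B. Asynchronous Execution

We use the totally asynchronous model of [2], to which [1] appeals. Each user $i$ has its own infinite set of update times. At such a time $t$, its price is computed from possibly outdated requests:

$$p_i^{t+1}=(1-\gamma)p_i^t+\gamma c_i\big(x_1^{\tau_{i1}(t)},\ldots,x_n^{\tau_{in}(t)}\big), \tag{4}$$

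where $0\le\tau_{ij}(t)\le t$ and $\tau_{ij}(t)\to\infty$ as $t\to\infty$. At all other times, $p_i^{t+1}=p_i^t$. As before, $x_i^t=r_i(p_i^t)$. Neither the delays nor the gaps between updates have to be bounded.

## IV. Asynchronous Convergence Analysis

### A. Contraction and Convergence of Algorithm 1

The following theorem consists of [1, Proposition 3] and its asynchronous consequence.

**Theorem 1.** *Suppose that (2) holds and $\gamma=1$. Then problem (1) has a unique solution $x^\ast$, and:*

*(a) $\|T(x)-T(y)\|_\infty\le\alpha\|x-y\|_\infty$ for all $x,y\in X$;*

*(b) from any $p^0$, the synchronous iterates satisfy $\|x^t-x^\ast\|_\infty\le\alpha^t\|x^0-x^\ast\|_\infty$;*

*(c) from any $p^0$, every asynchronous execution (4) satisfies $x^t\to x^\ast$.*

*Proof:* Let $x^\ast$ be any maximizer of $W$ on the compact set $X$. For user $i$, call $z\in[a_i,b_i]$ *stable at price $p$* if

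$$U_i'(z)\ge p\ \text{ unless } z=a_i,\qquad U_i'(z)\le p\ \text{ unless } z=b_i .$$

By the derivative test at a maximum on an interval, $r_i(p)$ is stable at $p$. By the same test, $x_i^\ast$ is stable at $c_i(x^\ast)$, since $\partial_iW=U_i'-c_i$.

Let $x,y\in X$, let $u$ be stable at $c_i(x)$, and let $v$ be stable at $c_i(y)$. If $u>v$, then $u\ne a_i$ and $v\ne b_i$, so

$$m_i(u-v)\ \le\ U_i'(v)-U_i'(u)\ \le\ c_i(y)-c_i(x)\ \le\ \alpha m_i\|x-y\|_\infty . \tag{5}$$

The middle inequality is stability, and the outer two are the mean value theorem. By symmetry, $|u-v|\le\alpha\|x-y\|_\infty$ in all cases.

Take $u=T_i(x)$. The choice $v=T_i(y)$ gives (a). The choice $y=x^\ast$, $v=x_i^\ast$ gives

$$\|T(x)-x^\ast\|_\infty\le\alpha\|x-x^\ast\|_\infty , \tag{6}$$

and hence (b). Since a sequence has at most one limit, the maximizer $x^\ast$ is unique.

For (c), let $D=\limsup_t\|x^t-x^\ast\|_\infty$, which is finite because $X$ is bounded, and let $d>D$. As $\tau_{ij}(t)\to\infty$, every sufficiently late update of user $i$ reads a vector of $X$ within $d$ of $x^\ast$. By (6), it returns a request within $\alpha d$ of $x_i^\ast$. Every user updates infinitely often and keeps its request between updates, so $D\le\alpha d$. Letting $d\downarrow D$ gives $D\le\alpha D$, that is, $D=0$. ∎

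### B. Discussions

Table I compares this proof with the original one and with the proof that can be assembled from the best-response literature of Sec. II.

**TABLE I. What each stage of the proof relies on**

| Stage | Niu and Li [1] | Best-response literature | This paper |
|---|---|---|---|
| Contraction | Projection formula, nonexpansiveness, derivative of an inverse, path integral | First-order conditions [3], [4] | Inequality (5) |
| Existence of a limit | Contraction principle | Contraction principle, reproved [3] or quoted [4] | No separate step |
| Optimality of the limit | Separate proposition, using a convex optimality criterion | Separate characterization of fixed points [6], with concavity of $W$ | No separate step |
| Asynchrony | General theorem of [2] | General theorem of [2], as in [5] | $D\le\alpha D$ |

Relative to [1], the contraction estimate itself is simpler. Relative to [3], that estimate is essentially the same, and the saving lies in the remaining stages. It comes from proving (5) for all stable points, so that $x^\ast$ can be substituted directly. That $x^\ast$ is the unique fixed point of $T$ is now a by-product of (6).

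Avoiding the inverse also removes a question about its domain. Take $n=1$, $X=[0,1]$, $U_1(z)=z-e^{-z}$ and $C(z)=z/2$. Condition (2) holds, but $U_1'>1$ on the whole real line, so $(U_1')^{-1}(1/2)$ does not exist. To use the projection formula, one must first modify $U_1$ outside $X$. Inequality (5) involves only feasible points and needs no such step.

Finally, the constant is sharp. Take $X=[-1,1]$, $U_1(z)=z-z^2/2$ and $C(z)=z+\kappa z^2/2$ with $0\le\kappa\le1$. Then $T(x)=-\kappa x$. For $\kappa<1$, we have $\alpha=\kappa$, and (a) and (b) are equalities. For $\kappa=1$, the two sides of (2) are equal, and the iterates oscillate forever from any $x^0\ne0$.

## V. Extension to Inertia and Vector Requests

### A. Arbitrary Inertia

The chain (5) contains two bounds. Its first two inequalities hold for arbitrary prices and give

$$m_i|u-v|\le|p-q|\qquad\text{if $u$ is stable at $p$ and $v$ is stable at $q$}. \tag{7}$$

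Its last inequality gives

$$|c_i(x)-c_i(y)|\le\alpha m_i\|x-y\|_\infty\qquad\text{for } x,y\in X. \tag{8}$$

Composed in the opposite order, these bounds control the error in the prices. Since inertia acts linearly on prices, the usual estimate for a relaxed contraction then applies.

**Proposition 2.** *Suppose that (2) holds and $\gamma\in(0,1]$. Let $x^\ast$ solve (1), and put*

$$p_i^\ast=c_i(x^\ast),\qquad E_t=\max_i\frac{|p_i^t-p_i^\ast|}{m_i},\qquad \rho=1-\gamma(1-\alpha)<1 .$$

*From any $p^0$, the synchronous iterates satisfy $\|x^t-x^\ast\|_\infty\le E_t\le\rho^tE_0$, and every asynchronous execution (4) satisfies $(x^t,p^t)\to(x^\ast,p^\ast)$.*

The proof is in the appendix.

### B. Vector Requests

Niu and Li remark, without giving details, that their analysis extends to vector requests [1, Sec. VI-A]. To make this precise, replace each interval by a nonempty compact convex set $Q_i\subset\mathbb R^{l_i}$, and let $X=\prod_iQ_i$. Prices are now vectors, $c_i=\nabla_{x_i}C$, and $r_i(p)$ maximizes $U_i(z)-p^{\mathsf T}z$ over $Q_i$. Read $|\cdot|$ as the Euclidean norm for vectors and as the induced norm for the Hessian blocks $\partial_jc_i$. Put $\|x\|_\infty=\max_i|x_i|$.

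**Proposition 3.** *Suppose that $\nabla^2U_i\preceq-m_iI$ on $Q_i$ for constants $m_i>0$ satisfying (2). Then the conclusions of Theorem 1 (for $\gamma=1$) and of Proposition 2 (for $\gamma\in(0,1]$) hold for vector requests.*

This proof is also in the appendix.

## VI. Concluding Remarks

We have proved the main convergence theorem of [1] from the derivative test and the mean value theorem. Because requests and optimal allocations satisfy the same sign conditions, one inequality gives both the contraction and the convergence to the optimum. Under the same curvature condition, its two halves also handle every inertia parameter in $(0,1]$. Propositions 4 and 5 of [1] concern two different algorithms for unconstrained problems, and we have neither used nor reproved them.

## Appendix A: Proofs

**Proof of Proposition 2:** Since $x_i^t$ is stable at $p_i^t$ and $x_i^\ast$ is stable at $p_i^\ast$, inequality (7) gives $\|x^t-x^\ast\|_\infty\le E_t$ for all $t$. By (4) and (8), an update of user $i$ at time $t$ therefore satisfies

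$$\frac{|p_i^{t+1}-p_i^\ast|}{m_i}\le(1-\gamma)E_t+\gamma\alpha\max_jE_{\tau_{ij}(t)} . \tag{9}$$

In the synchronous case, every user updates and $\tau_{ij}(t)=t$, so $E_{t+1}\le\rho E_t$.

In the asynchronous case, (9) and induction give $E_t\le E_0$, so $D=\limsup_tE_t$ is finite. For any $d>D$, the right side of (9) is at most $\rho d$ at all sufficiently late updates. Every price is updated infinitely often and is constant between updates, so $D\le\rho d$. Letting $d\downarrow D$ gives $D=0$. ∎

**Proof of Proposition 3:** Call $z\in Q_i$ stable at $p$ if $(\nabla U_i(z)-p)^{\mathsf T}(w-z)\le0$ for all $w\in Q_i$. The derivative test along segments shows that $r_i(p)$ is stable at $p$. It also shows that $x_i^\ast$ is stable at $c_i(x^\ast)$ for every maximizer $x^\ast$ of $W$.

Let $u$ be stable at $p$ and $v$ be stable at $q$. Test each condition at the other point and add the two inequalities. Together with the Hessian bound, this gives the standard estimate

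$$m_i|u-v|^2\le(\nabla U_i(v)-\nabla U_i(u))^{\mathsf T}(u-v)\le(q-p)^{\mathsf T}(u-v).$$

The Cauchy–Schwarz inequality now yields (7). Integrating the derivative of $c_i$ along the segment from $y$ to $x$ yields (8).

In particular, $|u-v|\le\alpha\|x-y\|_\infty$ whenever $u$ is stable at $c_i(x)$ and $v$ is stable at $c_i(y)$. This is the conclusion drawn from (5). The rest of the proof of Theorem 1 and the proof of Proposition 2 apply unchanged. ∎
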